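# The Fastest FIR Parseval Filterbanks for Robust Deconvolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—The SNAKE algorithm accelerates regularized deconvolution by running proximal gradient descent in each subband of a Parseval filterbank. This article asks which filterbank makes it fastest, and answers the question for filters with finite impulse response (FIR). We compute the optimal worst-case error exactly, for every number $J$ of filters, every number $t$ of iterations, and all regularization weights. It depends on the input only through its spectral dynamic range $\kappa$, and has order $\log\kappa/(Jt)$ when $J\gtrsim\log\kappa$ and $t\lesssim\sqrt\kappa$. The optimal filters have nested passbands. No subband-wise Krylov method improves on the order $\log\kappa/(Jt^2)$, whereas filters as long as the signal can make the error exponentially small in $Jt$.**

***Index Terms*—Deconvolution, filterbank design, gradient methods, tight frames, worst-case analysis.**

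## I. Introduction

Non-blind deconvolution seeks a kernel $\boldsymbol w$ such that $\boldsymbol w*\boldsymbol x\approx\boldsymbol y$, where $\boldsymbol x,\boldsymbol y\in\mathbb R^N$ are known and $*$ is circular convolution. Gradient methods are slow at this task when the dynamic range $\kappa=\max|\hat{\boldsymbol x}|^2/\min|\hat{\boldsymbol x}|^2$ is large.

Nenov, Lostanlen, and Balazs [1] address this by splitting the problem with a Parseval filterbank $\boldsymbol\Psi=(\boldsymbol\psi_j)_{j=0}^{J-1}$, i.e., one with $\sum_j|\hat{\boldsymbol\psi}_j|^2=1$. Their algorithm, SNAKE, normalizes each subband and runs proximal gradient descent (PGD) on it. They prove a linear rate governed by the worst dynamic range within a subband. The filterbank is taken as given. Their experiment uses Shannon wavelets, which have no transition bands and are as long as the signal.

Transition bands are a known source of slow convergence in subband adaptive filtering [2], where wider analysis filters [3] and spectral emphasis [4] have been proposed as remedies. These works study particular designs. The theory of optimal signal-adapted filterbanks [5] covers objectives that are concave in the subband variances. Exact worst-case rates of PGD are known for a single problem with a given condition number [6]. To our knowledge, no earlier result determines how much acceleration a filterbank can provide.

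In this article, we optimize over all FIR Parseval filterbanks, including those tailored to $\boldsymbol x$. We measure the worst relative error over all observations $\boldsymbol y$ and all transform lengths $N$. Our main result (Theorem III.5) is that the optimal error with $J$ filters and $t$ iterations is the unique $\delta\in(0,1)$ such that

$$\kappa=\frac{1}{1-\delta^{1/(2t)}}\left(1+\frac{\delta}{\max_{0\le v\le1}v\big((1-v)^{2t}-\delta\big)}\right)^{J-1}.\tag{1}$$

Section IV extends the lower bound to accelerated solvers and to a fixed $N$, and shows that it fails for filters of length $N$.

*Note.* Throughout, $[J]=\{0,\dots,J-1\}$, $t\geq1$, and $m=2t$. Logarithms are natural, and $\mathbf C_{\boldsymbol x}$ is the matrix of circular convolution by $\boldsymbol x$. As in [1], filterbanks are real and undecimated. Filters that vanish identically are discarded.

## II. Worst-case error of a given filterbank

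**Definition II.1** ([1])**.** Let $\boldsymbol x\in\mathbb R^N$ have a discrete Fourier transform (DFT) without zeros, let $\boldsymbol\Psi$ be Parseval, and fix $\lambda_j\ge0$. Set

$$s=|\hat{\boldsymbol x}|^2,\qquad b_j=|\hat{\boldsymbol\psi}_j|^2s,\qquad L_j=\max b_j,\qquad v_j=b_j/L_j,\tag{2}$$

as well as $\mathbf A_j=L_j^{-1/2}\mathbf C_{\boldsymbol\psi_j*\boldsymbol x}$ and $\boldsymbol y_j=\boldsymbol\psi_j*\boldsymbol y$. *SNAKE* minimizes

$$F_{\boldsymbol\Psi}(\mathbf W)=\sum_{j\in[J]}\Big(\tfrac12\|\mathbf A_j\boldsymbol w_j-\boldsymbol y_j\|_2^2+\lambda_j\|\boldsymbol w_j\|_2\Big)$$

by starting from $\mathbf W^{(0)}=\mathbf 0$ and iterating

$$\boldsymbol w_j^{(t+1)}=\mathrm{Prox}_j\big(\boldsymbol w_j^{(t)}-\mathbf A_j^\top(\mathbf A_j\boldsymbol w_j^{(t)}-\boldsymbol y_j)\big),$$

where $\mathrm{Prox}_j(\boldsymbol v)=\max(0,1-\lambda_j/\|\boldsymbol v\|_2)\,\boldsymbol v$.

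We have $F_{\boldsymbol\Psi}(\mathbf 0)=\frac12\|\boldsymbol y\|_2^2$, and we define the worst-case error at length $N$ as

$$E_{t,N}(\boldsymbol\Psi)=\sup_{\boldsymbol y\ne\boldsymbol 0}\frac{F_{\boldsymbol\Psi}(\mathbf W^{(t)})-F^*_{\boldsymbol\Psi}}{F_{\boldsymbol\Psi}(\mathbf 0)},\qquad F^*_{\boldsymbol\Psi}=\min F_{\boldsymbol\Psi}.\tag{3}$$

*Note.* The ratio in [1, Theorem III.6] has the smaller denominator $F_{\boldsymbol\Psi}(\mathbf 0)-F^*_{\boldsymbol\Psi}$, so all our lower bounds apply to it too. The two ratios agree when all $\lambda_j=0$.

SNAKE is nonlinear in $\boldsymbol y$. To compute (3), we show that the penalty never increases the optimality gap. The monotonicity argument in the eigenbasis is in the spirit of Carmon and Duchi's analysis of cubic regularization [7, Section 2.2].

**Lemma II.2.** *Let $\|\mathbf A\|\le1$, $\boldsymbol y\in\operatorname{ran}(\mathbf A)$, $\lambda\ge0$, and $F(\boldsymbol w)=\frac12\|\mathbf A\boldsymbol w-\boldsymbol y\|_2^2+\lambda\|\boldsymbol w\|_2$. PGD with unit step size, started at zero, satisfies*

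$$F(\boldsymbol w^{(t)})-\min F\le\tfrac12\big\|(\mathbf I-\mathbf A\mathbf A^\top)^t\boldsymbol y\big\|_2^2,\tag{4}$$

*with equality if $\lambda=0$.*

*Proof.* If $\lambda=0$, the residual is $(\mathbf I-\mathbf A\mathbf A^\top)^t\boldsymbol y$ and $\min F=0$. Let $\lambda>0$. The iterates and minimizers lie in $\operatorname{ran}(\mathbf A^\top)$. By the singular value decomposition, we may thus assume that $\mathbf A$ is diagonal with entries in $(0,1]$ and that $\boldsymbol y\ge0$ entrywise. Put $\mathbf Q=\mathbf I-\mathbf A^2=\operatorname{diag}(q_k)$ and $\boldsymbol g=\mathbf A\boldsymbol y$. If $\|\boldsymbol g\|_2\le\lambda$, all iterates equal the minimizer $\boldsymbol 0$. We therefore assume $\|\boldsymbol g\|_2>\lambda$.

Write $\boldsymbol v^{(t)}=\mathbf Q\boldsymbol w^{(t-1)}+\boldsymbol g$ and $\boldsymbol w^{(t)}=\theta_t\boldsymbol v^{(t)}$, with $\theta_t=\max(0,1-\lambda/\|\boldsymbol v^{(t)}\|_2)$. Then $\boldsymbol v^{(t)}=P_t(\mathbf Q)\boldsymbol g$, where

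$$P_1=1,\qquad P_{t+1}(q)=1+\theta_t\,q\,P_t(q).$$

By induction, $P_{t+1}\ge P_t\geq1$ on $[0,1]$ and $\theta_{t+1}\ge\theta_t>0$. Hence the increments $\boldsymbol d^{(t)}=\boldsymbol w^{(t)}-\boldsymbol w^{(t-1)}$ are entrywise nonnegative. With $\boldsymbol u^{(t)}=\boldsymbol v^{(t)}/\|\boldsymbol v^{(t)}\|_2$, we have $\boldsymbol w^{(t)}=\boldsymbol v^{(t)}-\lambda\boldsymbol u^{(t)}$, so

$$\boldsymbol d^{(t+1)}=\mathbf Q\boldsymbol d^{(t)}-\lambda\big(\boldsymbol u^{(t+1)}-\boldsymbol u^{(t)}\big).\tag{5}$$

The vector $\boldsymbol u^{(t+1)}-\boldsymbol u^{(t)}$ is a positive multiple of $R(\mathbf Q)\boldsymbol g$, where $R=P_{t+1}-cP_t$ for some $c>0$. For $i\in[t]$, the coefficients of $q^i$ in $P_{t+1}$ and $P_t$ are positive, and their ratio $\theta_t/\theta_{t-i}$ is nondecreasing in $i$. Thus the coefficients of $R$ are nonpositive below some index $i_0$ and nonnegative from $i_0$ on. It follows that $q^{-i_0}R(q)$ is nondecreasing for $q>0$.

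By (5), there is then $\bar q\in[0,\max_kq_k]$ such that

$$\Delta_k=\boldsymbol d^{(t+1)}[k]^2-q_k^2\,\boldsymbol d^{(t)}[k]^2$$

is nonnegative for $q_k<\bar q$ and nonpositive for $q_k>\bar q$. Moreover, $\sum_k\Delta_k\le0$ because the proximal operator is nonexpansive. For every nondecreasing $\varphi:[0,1)\to[0,\infty)$, we obtain

$$\sum_k\varphi(q_k)\Delta_k\le\varphi(\bar q)\sum_k\Delta_k\le0.$$

We apply this at the times $t-i$, for $i=1,\dots,t-1$, with $\varphi(q)=q^{2i}/(1-q)$. Since $\boldsymbol d^{(1)}=\theta_1\boldsymbol g$,

$$\sum_k\frac{q_k^2\,\boldsymbol d^{(t)}[k]^2}{1-q_k}\le\sum_k\frac{q_k^{2t}\,\boldsymbol d^{(1)}[k]^2}{1-q_k}\le\sum_kq_k^{2t}\,\boldsymbol y[k]^2.\tag{6}$$

Finally, the quadratic $G(\boldsymbol w)=\frac12\|\mathbf A\boldsymbol w-\boldsymbol y\|_2^2+\lambda\langle\boldsymbol u^{(t)},\boldsymbol w\rangle$ satisfies $G\le F$, with equality at $\boldsymbol w^{(t)}$. Its gradient there is $-\mathbf Q\boldsymbol d^{(t)}$. Hence

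$$F(\boldsymbol w^{(t)})-\min F\le G(\boldsymbol w^{(t)})-\min G=\tfrac12\|\mathbf A^{-1}\mathbf Q\boldsymbol d^{(t)}\|_2^2,$$

which is half the left side of (6). ☐

**Proposition II.3.** *For all $\lambda_j\geq 0$, we have $E_{t,N}(\boldsymbol\Psi)=\max_k\Phi[k]$, where*

$$\Phi=\sum_{j}|\hat{\boldsymbol\psi}_j|^2(1-v_j)^m=\frac1s\sum_jL_j\,v_j(1-v_j)^m.\tag{7}$$

*Proof.* Since $\hat{\boldsymbol x}$ has no zeros, $\boldsymbol y_j\in\operatorname{ran}(\mathbf A_j)$. Summing (4) over $j$ bounds the ratio in (3) by the mean of $\Phi$ with weights $|\hat{\boldsymbol y}[k]|^2/\|\hat{\boldsymbol y}\|_2^2$. For the converse, take $\boldsymbol y[n]=c\cos(2\pi kn/N)$. The ratio is unchanged if $\boldsymbol y$ and all $\lambda_j$ are divided by $c$. As $c\to\infty$, it therefore tends to its unregularized value $\Phi[k]$. ☐

We now keep the input and the filters fixed while $N$ varies.

**Definition II.4.** Let $\boldsymbol x\in\ell^1(\mathbb Z)$ be real, with $s(\omega)=|\hat{\boldsymbol x}(\omega)|^2>0$ for all $\omega$ and $\kappa=\max s/\min s>1$. An *FIR Parseval filterbank* consists of finitely supported real sequences with $\sum_j|\hat{\boldsymbol\psi}_j(\omega)|^2=1$ for all $\omega$. Its *worst-case error* is

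$$E_t(\boldsymbol\Psi)=\sup_NE_{t,N}(\boldsymbol\Psi),$$

where $\boldsymbol x$ and $\boldsymbol\Psi$ are periodized to length $N$. In this setting, we read (2) and (7) as functions of $\omega\in\mathbb R/2\pi\mathbb Z$.

**Corollary II.5.** $E_t(\boldsymbol\Psi)=\lim_{N\to\infty}E_{t,N}(\boldsymbol\Psi)=\max_\omega\Phi(\omega)$.

*Proof.* Periodization samples the spectra at $2\pi k/N$. The maximum of $b_j$ over this grid is at most $L_j$ and tends to $L_j$. Since $(1-b/L)^m$ is nondecreasing in $L\ge b$, Proposition II.3 gives $E_{t,N}\le\max_\omega\Phi$. Convergence follows from uniform continuity. ☐

## III. Optimal filterbank design

The design problem is now to split $s=\sum_jb_j$ so that (7) is uniformly small. A subband contributes no error where it is off ($v_j=0$) or saturated ($v_j=1$). A continuous response must also take the values in between, and the subbands that are already saturated must offset the resulting error. This limits how fast the $L_j$ can grow.

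**Definition III.1.** For $\delta\in(0,1)$ and $v\in[0,1]$, let $h(v)=v\big((1-v)^m-\delta\big)$. Let $\xi$ be a maximizer of $h$, and set

$$H=h(\xi),\qquad z=1-\delta^{1/m},\qquad\gamma=\frac\delta H,\qquad K(\delta)=\frac{(1+\gamma)^{J-1}}{z}.$$

The function $h$ is positive on $(0,z)$, nonpositive on $[z,1]$, and at least $-\delta$ everywhere. Since $s=\sum_jL_jv_j$, we have at each frequency

$$\Phi\le\delta\iff\sum_jL_j\,h(v_j)\le0.\tag{8}$$

Both $H$ and $z$ decrease with $\delta$, so $K$ increases strictly and continuously from $1$ to $\infty$. We denote by $\delta^*$ the solution of $K(\delta)=\kappa$, which is Equation (1).

**Lemma III.2.** *Consider finitely many masses $\ell_i>0$ at points $v_i\in[\xi,1]$, with $\sum_i\ell_iv_i\le1$ and $\sum_i\ell_ih(v_i)\le0$. Then $\sum_i\ell_i\le(1+\gamma)/z$. If there is only one mass, it is at most $1/z$.*

*Proof.* A single mass must sit at a point $v\ge z$, which proves the last claim. In general, we have

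$$h'(v)=(1-v)^{m-1}\big(1-(m+1)v\big)-\delta,\qquad h''(v)=m(1-v)^{m-2}\big((m+1)v-2\big).$$

With $c=2/(m+1)$, it follows that $\xi<c$, and that $h$ is concave on $[\xi,c]$ and convex on $[c,1]$.

Split each mass in $(\xi,c)$ between $\xi$ and $c$, keeping its barycenter. Then merge all masses in $[c,1]$ at their barycenter. These operations preserve $\sum_i\ell_i$ and $\sum_i\ell_iv_i$, and do not increase $\sum_i\ell_ih(v_i)$. We are left with a mass $\ell'\geq0$ at $\xi$ and a mass $\ell''\geq0$ at some $v''\geq c$, with $\ell'H+\ell''h(v'')\le0$. This forces $\ell''>0$ and $v''\ge z$. Hence $\ell''\le1/z$ and $\ell'\le\gamma\ell''$. ☐

**Proposition III.3.** *Let $b_0,\dots,b_{J-1}\ge0$ be continuous with sum $s$. If $\Phi\le\delta$ everywhere, then*

$$\kappa\le\frac{\sum_jL_j}{\min s}\le K(\delta).\tag{9}$$

*Proof.* The first inequality holds because $s\le\sum_jL_j$. For the second, normalize $\min s=s(\omega_-)=1$. Let $\omega_j$ be the smallest $\omega\ge\omega_-$ with $v_j(\omega)\ge\xi$. It exists because $v_j$ is continuous and periodic with maximum $1$. Relabel the filters so that $\omega_0\le\dots\le\omega_{J-1}$, and let $r$ be the number of indices with $\omega_j=\omega_-$.

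Consider first the frequency $\omega_-$. We have $r\ge1$, since otherwise all terms in (8) would be nonnegative and at least one would be positive. The terms with $j\ge r$ are nonnegative, so Lemma III.2 applies to the masses $L_j$ at $v_j(\omega_-)$ for $j<r$. Whether $r=1$ or $r\ge2$, it gives

$$\sum_{j<r}L_j\le(1+\gamma)^{r-1}/z.\tag{10}$$

Now let $j\ge r$. By continuity, $v_j(\omega_j)=\xi$ and $v_i(\omega_j)\le\xi$ for all $i>j$. At $\omega_j$, we thus have $h(v_j)=H$, while $h(v_i)\ge0$ for $i>j$ and $h(v_i)\ge-\delta$ for $i<j$. Hence (8) yields

$$L_jH\le\delta\sum_{i<j}L_i.\tag{11}$$

Each of the remaining $J-r$ filters therefore multiplies the partial sum in (10) by at most $1+\gamma$. ☐

To attain this bound, we saturate the subbands one at a time, as in the thermometer code of a digital-to-analog converter.

**Definition III.4.** Normalize $\min s=1$. Given levels $1\le T_0<\dots<T_{J-1}=\kappa$ and $T_{-1}=0$, the *staircase splitting* of $s$ is

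$$b_j=\min(s,T_j)-\min(s,T_{j-1}),\qquad j\in[J].\tag{12}$$

---

**Algorithm 1** Staircase filterbank

**Require:** $s$ with $\min s=1$, integers $J$ and $t$, filter order $M$

1. Solve $K(\delta^*)=\kappa$ by bisection, and compute $z$ and $\gamma$ at $\delta^*$.
2. Form the splitting (12) with $T_j=(1+\gamma)^j/z$.
3. Let $B_j$ be the Fejér mean of degree $M$ of $b_j/s$.
4. **Return** real spectral factors $\boldsymbol\psi_j$ with $|\hat{\boldsymbol\psi}_j|^2=B_j$.

---

**Theorem III.5.** *Given $\boldsymbol x$ as in Definition II.4, $J,t\ge1$, and any $\lambda_j\ge0$,*

$$\inf_{\boldsymbol\Psi}E_t(\boldsymbol\Psi)=\delta^*,$$

*where the infimum runs over all FIR Parseval filterbanks with $J$ filters. Algorithm 1 approaches it as $M\to\infty$.*

*Proof.* If $E_t(\boldsymbol\Psi)<\delta<\delta^*$, then Corollary II.5 and Proposition III.3 give $\kappa\le K(\delta)<\kappa$. This proves the lower bound.

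For the upper bound, take $\delta=\delta^*$ and the splitting of Step 2. It has $L_0=1/z$ and $L_j=\gamma T_{j-1}$ for $j\ge1$. Where $s\le T_0$, only subband $0$ is active and $v_0=sz\ge z$, so (8) holds. Where $T_{j-1}\le s\le T_j$ with $j\geq1$, we have $v_i=1$ for $i<j$ and $v_i=0$ for $i>j$. Thus

$$\sum_iL_ih(v_i)\le-\delta T_{j-1}+\gamma T_{j-1}H=0.$$

Hence $\Phi\le\delta^*$ everywhere.

The functions $b_j/s$ are continuous, even, and nonnegative, and they sum to one. Their Fejér means $B_j$ are nonnegative cosine polynomials that sum to one and converge to them uniformly. By the Fejér–Riesz lemma [8, Lemma 6.1.3], each $B_j$ is the squared magnitude response of a real filter with $M+1$ taps. The output of Algorithm 1 is therefore an FIR Parseval filterbank. As $M\to\infty$, its constants $L_j$ tend to the positive values above, so its function $\Phi$ converges uniformly to that of the staircase. Corollary II.5 completes the proof. ☐

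*Note.* The passbands $\{s>T_{j-1}\}$ of the staircase are nested. Overlap is necessary: any continuous splitting that attains $\delta^*$ has equality in (9), so *all* of its subbands peak at a frequency $\omega_+$ where $s$ does.

**Corollary III.6.** *For $J\ge2$,*

$$\min\left\{\frac1{2e},\ \frac{\log\big(\kappa/(2t+1)\big)}{2e(2t+1)(J-1)}\right\}\le\delta^*\le\frac{\kappa^{1/(J-1)}-1}{2et}.\tag{13}$$

*In particular, $\delta^*$ equals $\log\kappa/(Jt)$ up to absolute constant factors if $J\ge1+\log\kappa$ and $2t+1\le\sqrt\kappa$. For fixed $J$ and $\kappa$, we have $\delta^*\sim(1-1/\kappa)^{2t}$ as $t\to\infty$.*

*Proof.* We have $\delta^*=\gamma H$ and $\gamma=(\kappa z)^{1/(J-1)}-1$. The upper bound follows from $z\le1$ and $H\le\max_vve^{-mv}=1/(em)$. If $\delta^*\le1/(2e)$, then

$$H\ge h\Big(\frac1{m+1}\Big)\ge\frac1{2e(m+1)},$$

which also shows $z>1/(m+1)$. The lower bound follows from $\gamma\ge\log(\kappa z)/(J-1)$.

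Lastly, $z\ge1/\kappa$ gives $\delta^*\le(1-1/\kappa)^m$, so $m\gamma\to0$ as $t\to\infty$. Since $z=1/\kappa+O(\gamma)$, we conclude that $\delta^*=(1-z)^m\sim(1-1/\kappa)^m$. ☐

The quantity $(1-1/\kappa)^{2t}$ is the error of plain PGD ($J=1$). Thus no FIR Parseval filterbank improves the asymptotic linear rate uniformly in $N$. Its benefit is confined to an initial phase, which is long when $\kappa$ is large.

*Note.* Conventional designs can be asymptotically worse than plain PGD. If $\hat{\boldsymbol\psi}_j$ has a zero, then $v_j=1/(m+1)$ at some frequency, and (7) gives

$$E_t(\boldsymbol\Psi)\ge\frac{|\hat{\boldsymbol\psi}_j(\omega_+)|^2}{e(2t+1)}\qquad\text{for all }t.$$

If every filter has a zero, as in an FIR wavelet filterbank, the error therefore decays no faster than $1/t$.

## IV. Faster solvers and longer filters

The proximal operator only rescales its argument. Hence, after $t$ gradient evaluations from zero, PGD with arbitrary step sizes or momentum [9] returns

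$$\boldsymbol w_j\in\operatorname{span}\big\{(\mathbf A_j^\top\mathbf A_j)^i\mathbf A_j^\top\boldsymbol y_j: i\in[t]\big\}.\tag{14}$$

So does the conjugate gradient method on the unregularized normal equations. We bound all such methods at once.

**Definition IV.1.** The *Krylov error* $E_t^{\mathrm{Kry}}(\boldsymbol\Psi)$ is defined like $E_t(\boldsymbol\Psi)$, with $\mathbf W^{(t)}$ replaced by a minimizer of $F_{\boldsymbol\Psi}$ subject to (14).

For a single quadratic problem, the order $t^{-2}$ and the use of residual polynomials are classical [10]. The new part of the next result is the factor $\log\kappa/J$, which holds for every FIR filterbank. We use Markov's inequality [11]: a polynomial $g$ of degree at most $n$ satisfies $\max_{[0,b]}|g'|\le(2n^2/b)\max_{[0,b]}|g|$.

**Theorem IV.2.** *Let $n=2t+1$. For every FIR Parseval filterbank with $J$ filters and all $\lambda_j\ge0$,*

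$$E_t^{\mathrm{Kry}}(\boldsymbol\Psi)\ge\frac1{16}\min\left\{1,\ \frac{\log\big(\kappa/(16n^2)\big)}{Jn^2}\right\}.\tag{15}$$

*Conversely, if $J\ge2$ and all $\lambda_j=0$, then*

$$\inf_{\boldsymbol\Psi}E^{\mathrm{Kry}}_t(\boldsymbol\Psi)\le\frac{4\,(\kappa^{1/(J-1)}-1)}{3n^2}.\tag{16}$$

*Proof.* Scaling $\boldsymbol y$ as in Proposition II.3 reduces (15) to the case where all $\lambda_j=0$. We normalize $\min s=s(\omega_-)=1$, and may assume that $\kappa>16n^2$ and $E_t^{\mathrm{Kry}}<\delta\le1/16$.

*Step 1: reduction to polynomials.* The residuals allowed by (14) have spectra $p_j(b_j)\hat{\boldsymbol y}_j$, where $\deg p_j\le t$ and $p_j(0)=1$. Put $g_j(b)=b\,p_j(b)^2$. The relative error is the mean of $s^{-1}\sum_jg_j(b_j)$ with weights $|\hat{\boldsymbol y}[k]|^2/\|\hat{\boldsymbol y}\|_2^2$. It is convex in $(p_j)$ and linear in the weights, which range over the compact convex set of even probability vectors. By the minimax theorem [12], we may exchange the two optimizations. For each $N$, we obtain polynomials with

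$$\sum_jg_j(b_j)\le\delta s\tag{17}$$

on the DFT grid.

Let $N\to\infty$ through powers of two. If $b_j$ is constant, take $p_j(b)=1-b/L_j$. Otherwise, (17) bounds $p_j$ at $t+1$ fixed, distinct, positive values of $b_j$, so its coefficients stay bounded. A subsequential limit then satisfies (17) at every $\omega$.

*Step 2: one level of the spectrum.* Let $\beta_j=b_j(\omega_-)$, so that $\sum_j\beta_j=1$. Let $a_j$ be the smallest positive solution of $p_j=1/2$, with $a_j=\infty$ if there is none. Given $\sigma\in[16n^2,\kappa]$, consider the first frequency after $\omega_-$ at which $s=\sigma$. We sort the subbands by their value $b=b_j$ at that frequency.

- Those with $b\le4n^2\beta_j$ contribute at most $4n^2\le\sigma/4$ to $\sum_jb_j=\sigma$.
- Those with $b<a_j$ satisfy $b\le4g_j(b)$. By (17), they contribute at most $4\delta\sigma\le\sigma/4$.
- The remaining ones therefore contribute at least $\sigma/2$.

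Take a subband of the third kind. By (17) and the intermediate value theorem, $g_j\le\delta\sigma$ on $[\beta_j,b]$. Since $g_j(0)=0$ and $\beta_j<b/(4n^2)$, Markov's inequality gives $g_j\le\frac12\max_{[0,b]}g_j$ on $[0,\beta_j]$. Thus $0\le g_j\le\delta\sigma$ on all of $[0,b]$. In particular, $a_j=4g_j(a_j)\le4\delta\sigma$.

As $g_j'(0)=1$ and $g_j(a_j)=a_j/4$, Taylor's formula gives $|g_j''|=3/(2a_j)$ somewhere in $[0,a_j]$. Two applications of Markov's inequality yield $3/(2a_j)\le4n^4\delta\sigma/b^2$, so $b\le2n^2\sqrt{a_j\delta\sigma}$. We conclude that

$$\frac\sigma2\le2n^2\sum_{j:\ a_j\le4\delta\sigma}\sqrt{a_j\delta\sigma}.$$

*Step 3: integration over levels.* We divide by $\sigma^2$ and integrate over $[16n^2,\kappa]$:

$$\frac12\log\frac\kappa{16n^2}\le2n^2\sum_{j:\ a_j<\infty}\sqrt{a_j\delta}\int_{a_j/(4\delta)}^\infty\sigma^{-3/2}\,\mathrm d\sigma\le8n^2J\delta.$$

Letting $\delta$ decrease to $E_t^{\mathrm{Kry}}$ proves (15).

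*Step 4: the converse.* With $\alpha=\cos(\pi/(2n))$, the rescaled Chebyshev polynomial

$$p(v)=\frac{\sin\big(n\arcsin(\alpha\sqrt v)\big)}{n\alpha\sqrt v}$$

has degree $t$. It satisfies $p(0)=1$, $p(1)=0$, and $vp(v)^2\le4/(3n^2)$ on $[0,1]$. Use the residual $p(v_j)$ in each subband of the staircase with levels $T_j=\kappa^{j/(J-1)}$. Where $T_{j-1}\le s\le T_j$ with $j\geq1$, only subband $j$ contributes to the error. Its contribution $L_jv_jp(v_j)^2/s$ is at most the right side of (16). The FIR approximation proceeds as in Theorem III.5. ☐

We return to SNAKE at a single length $N$, and write $\kappa_N$ for the dynamic range of the DFT of $\boldsymbol x$. The lower bound persists, up to constants, for supports as long as a multiple of $N/\sqrt t$.

**Proposition IV.3.** *Let $\boldsymbol x\in\mathbb R^N$ have a DFT without zeros, and let $J\ge2$.*

*(a) If $\boldsymbol\Psi$ is Parseval and each $\boldsymbol\psi_j*\boldsymbol x$ is supported on $D+1$ consecutive samples, with $D\le N/(12\sqrt t)$, then*

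$$E_{t,N}(\boldsymbol\Psi)\ge\min\left\{\frac18,\ \frac{\log\big(\kappa_N/(8t)\big)}{64\,t\,(J-1)}\right\}.$$

*(b) Some Parseval filterbank with at most $J$ filters of length $N$ satisfies $E_{t,N}(\boldsymbol\Psi)\le(2^{1-J}\kappa_N)^{2t}$.*

*Proof.* Normalize $\min_ks[k]=1$.

(a) The sequence $\sqrt{v_j}$ samples the modulus of an exponential sum with frequencies in $[-D/2,D/2]$. Let $U$ be the supremum of that modulus. By Bernstein's inequality [11], the modulus is $(DU/2)$-Lipschitz. Hence $U\le1+\pi DU/(2N)$, and $\sqrt{v_j}$ changes by at most $\pi DU/N\le1/(2\sqrt m)$ between neighboring bins.

Suppose $E_{t,N}<\delta\le1/8$, so that $h(v)\ge v/8$ on $[0,1/m]$. We repeat the proof of Proposition III.3 along the grid, with the threshold $1/(4m)$ in place of $\xi$. At the initial bin, at least one subband is at or above the threshold, and those that are have $\sum L_j\le4m$. Every other subband first reaches the threshold with $v_j\in[1/(4m),1/m]$. At that bin, $h(v_j)\ge1/(32m)$, and for $i>j$ we have $v_i\leq 1/m$, so $h(v_i)\ge0$. Thus (11) becomes $L_j\le32m\delta\sum_{i<j}L_i$. It follows that $\kappa_N\le4m(1+32m\delta)^{J-1}$, and we take logarithms.

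(b) Let $\eta=2^{1-J}\kappa_N$. A binary expansion gives

$$s[k]=b_0[k]+\sum_{j=1}^{J-1}b_j[k],\qquad b_0[k]\in[1,1+\eta),\quad b_j[k]\in\{0,2^{j-1}\eta\}.$$

Set $\hat{\boldsymbol\psi}_j=\sqrt{b_j/s}$. These responses are even, so the filters are real. Only subband $0$ contributes to (7), and $1-v_0\le\eta$. ☐

## V. Numerical example

Consider the leaky integrator $\boldsymbol x[n]=(99/101)^n$ for $n\ge0$, which has $\kappa=10^4$. We take $J=7$, as in [1]. The table gives worst-case errors evaluated from the formulas above. Its last column is the bound $(1-\kappa^{-1/7})^{2t}$, which Proposition II.3 gives for ideal filters of length $N$ that cut the range of $s$ into seven intervals of equal ratio.

| $t$ | Plain PGD | Optimal FIR value $\delta^*$ | Ideal disjoint filters |
|---|---|---|---|
| $10$ | $0.998$ | $3.9\cdot10^{-2}$ | $<2\cdot10^{-3}$ |
| $100$ | $0.980$ | $2.9\cdot10^{-3}$ | $<10^{-27}$ |
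| $1000$ | $0.819$ | $1.6\cdot10^{-4}$ | $<10^{-271}$ |

FIR filters improve substantially on plain PGD. In this range, however, each further digit of accuracy costs them almost ten times as many iterations.

## VI. Conclusion

We have determined the best worst-case error that SNAKE can achieve with an FIR Parseval filterbank, and given a design with nested passbands that approaches it. The obstruction is the continuity of the frequency responses. It limits SNAKE to the order $\log\kappa/(Jt)$ and subband-wise Krylov methods to $\log\kappa/(Jt^2)$, and it disappears for filters as long as the signal.

These results concern the optimization error. The filterbank also defines the groups of the penalty, so the fastest design need not give the best estimate under noise. That trade-off remains open, as do the exact optimum at a prescribed filter length and the case of decimated filterbanks.
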